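# Misconvergence of block Krylov subspace eigenvalue solvers with and without momentum

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether the block inverse-free Krylov subspace method of Quillen and Ye, and its heavy-ball-like acceleration by Baker and Pollock, find the smallest eigenvalues from almost every initial block. We show that in exact arithmetic both can fail.

For the heavy-ball-like method we take block size two, the update $Y^{(k+1)}=X^{(k+1)}-\beta Y^{(k)}$ with consistently signed Ritz vectors, any fixed $\beta\in(0,1)$, and any sufficiently large Krylov parameter $m$. We construct an open set of symmetric matrices and initial blocks on which the iteration skips any prescribed number of the smallest eigenvalues. No mass matrix or preconditioner is involved.

For the method without momentum, we obtain an open set of failing initial blocks for every $m\ge1$ and every block size $b\ge2$, on pencils $(A,B)$ with $B$ arbitrarily close to $I$. As a consequence, on a suitable pencil with an arbitrarily accurate fixed preconditioner, a Gaussian initial block fails with probability arbitrarily close to one.

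## 1 Introduction

Let $A,B\in\mathbb R^{n\times n}$ be symmetric with $B$ positive definite, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the pencil $(A,B)$. An eigensolver with block size $b$ is meant to compute $\lambda_1,\dots,\lambda_b$.

The inverse-free method of Golub and Ye [7] applies the Rayleigh–Ritz procedure to a Krylov subspace of $A-\rho B$, where $\rho$ is the current Rayleigh quotient. Quillen and Ye [12] gave a block version and proved that each Ritz value tends to an eigenvalue. Baker and Pollock [4] recently proposed generating the Krylov subspaces from extrapolated vectors. In their heavy-ball-like method, often the fastest in their tests, these vectors are geometrically weighted sums of all previous iterates. Their convergence theorem also leaves the limiting eigenvalues unidentified. We ask whether the limits are the wanted ones for almost every initial block.

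Earlier work suggests that they should be. The restarted Lanczos method converges to the wanted eigenvalues whenever the initial vector is not orthogonal to any of their eigenvectors [1]. Riemannian steepest descent on subspaces finds the wanted eigenspace from almost every start, for suitable step sizes [3]. Strict saddle points are almost surely avoided by gradient and heavy-ball methods with suitable fixed parameters [8, 11], and by gradient descent with a modified Armijo search [9]. With a preconditioner, the estimates in [10] describe progress only between consecutive eigenvalues. The single-vector guarantee in [2] requires an angle condition on the start, which becomes weaker as the preconditioner improves.

We show that the answer is negative in two settings.

- **With momentum**, the failure occurs for $B=I$. For block size two, every fixed $\beta\in(0,1)$ in Algorithm 2.1 below, and every sufficiently large $m$, there is an open set of matrices and initial blocks for which the limits are $\lambda_{p+1},\lambda_{p+2}$. Here $p\ge1$ can be prescribed (Theorem 1).
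- **Without momentum**, an open set of failing initial blocks exists for every $m\ge1$ and $b\ge2$, on a pencil in which $B$ is an arbitrarily small rank-one perturbation of $I$ (Theorem 2). This carries over to arbitrarily accurate fixed preconditioners, and includes block preconditioned steepest descent (Corollary 1).

Several ingredients are classical. Replacing an eigensolver near an eigenvector by a linear solver goes back to Samokish [13]. The two-step return used in Section 4 is the block form of a property of restarted conjugate gradients studied by Forsythe [5]. Scott [14] steered the Lanczos process through its starting vector, and the description of a matrix polynomial by its null vectors is standard [6].

Section 2 states the algorithm and two local lemmas. Section 3 treats the heavy-ball-like method, and Section 4 treats the method without momentum and its preconditioned form.

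## 2 Background

### 2.1 Block inverse-free Krylov subspace method with momentum

Write $\rho(x)=x^TAx/x^TBx$ and $K_m(H,y)=\operatorname{span}\{y,Hy,\dots,H^my\}$. Columns of a block are denoted by the corresponding lower-case letter, and $e_j$ is a standard basis vector. Arithmetic is exact throughout.

**Algorithm 2.1.** *Input:* $X^{(0)}\in\mathbb R^{n\times b}$ with $B$-orthonormal columns, $m\ge1$, and $\beta\in[0,1)$. Set $Y^{(0)}=X^{(0)}$. For $k=0,1,\dots$:

1. Form $S^{(k)}=\operatorname{range}X^{(k)}+\sum_{j=1}^bK_m\big(A-\rho(x_j^{(k)})B,\;y_j^{(k)}\big)$.
2. Let $X^{(k+1)}$ hold the $B$-normalized Ritz vectors for the $b$ smallest Ritz values on $S^{(k)}$, in increasing order. Choose their signs so that $x_j^{(k+1)T}Bx_j^{(k)}\ge0$.
3. Set $Y^{(k+1)}=X^{(k+1)}-\beta Y^{(k)}$.

This is the heavy-ball-like case of Algorithm 5.1 in [4], where the signs of the Ritz vectors are left unspecified. The text of [4] also writes the update with $+\beta$. That form gives the same subspaces as ours when the signs of the Ritz vectors alternate. For $\beta=0$ we recover the block method of [12], which is block steepest descent if $m=1$.

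### 2.2 Rayleigh–Ritz near an invariant subspace

The iteration is not smooth at an eigenvector, because the subspace depends on the direction of the error. We therefore treat the size and the direction of the error as separate variables. Let $(\theta_j,v_j)$ be $B$-normalized eigenpairs with $\theta_1<\dots<\theta_b$, and put $H_j=A-\theta_jB$.

**Lemma 1.** *Let a subspace $S$ have a basis depending analytically on a parameter $\tau$ near $\tau_0$. Suppose $S$ contains $x_j=v_j+s_jf_j$ for $1\le j\le b$, where $f_j$ is analytic and $s_j$ is a product of distinct coordinates of $\tau$ that vanish at $\tau_0$. Suppose that at $\tau_0$ the $b$ smallest Ritz values are $\theta_1,\dots,\theta_b$ and are simple.*

*Then the normalized Ritz vectors near $v_j$ have the form $x_j^+=v_j+s_jf_j^+$ with $f_j^+$ analytic. Wherever $s_j=0$,*
$$f_j^+-f_j\in S,\qquad H_jf_j^+\perp S,\qquad v_j^TBf_j^+=0. \tag{1}$$
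*The pencil and its eigenpairs may also depend analytically on $\tau$.*

*Proof.* A simple eigenpair of the projected pencil is analytic in $\tau$. Where $s_j=0$, the subspace contains $v_j$, so $x_j^+=v_j$. Thus $x_j^+-v_j$ is divisible by each factor of $s_j$, and hence by $s_j$. It follows that $\rho(x_j^+)=\theta_j+O(s_j^2)$. To obtain (1), divide the relations
$$x_j^+-x_j\in S,\qquad (A-\rho(x_j^+)B)x_j^+\perp S,\qquad \|x_j^+\|_B^2-1=0$$
by $s_j$ and pass to the limit. ∎

**Lemma 2.** *Let an analytic map $\Phi$ have a $d$-dimensional manifold of fixed points through $z_0$. Suppose all but $d$ eigenvalues of $D\Phi(z_0)$ lie in the open unit disk. Then orbits starting sufficiently near $z_0$ remain in any prescribed neighborhood of $z_0$ and converge linearly to a point of the manifold.*

*Proof.* Choose coordinates $(\xi,\nu)$ in which the manifold is $\nu=0$. In a suitable norm, near $z_0$, we have $\|\nu^+\|\le c\|\nu\|$ with $c<1$, and $\|\xi^+-\xi\|\le C\|\nu\|$. Sum the geometric series. ∎

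## 3 Misconvergence of the heavy-ball-like method

**Theorem 1.** *Let $B=I$, $b=2$ and $0<\beta<1$. There is $m_0=m_0(\beta)$ with the following property. For all $m\ge m_0$ and $p\ge1$, there are $n$ and a nonempty open set of pairs $(A,X^{(0)})$, with $A\in\mathbb R^{n\times n}$ symmetric and $X^{(0)}$ orthonormal, on which Algorithm 2.1 converges linearly to eigenpairs for $\lambda_{p+1}$ and $\lambda_{p+2}$. On this set $\lambda_p<\lambda_{p+1}<\lambda_{p+2}$.*

Being open, this set contains initial blocks whose projection onto the wanted eigenspace has full rank.

The mechanism comes from the momentum. The block $Y^{(k)}$ retains a copy of the initial error of size $\beta^k$. If the Ritz vectors converge faster than this, that copy determines the Krylov subspaces. The method then applies nearly the same $2\times2$ matrix polynomial at every step, and we can arrange for this polynomial to damp the wanted eigenvectors.

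We first study the iteration with a fixed filter, and then show that an initial block can produce that filter. Throughout this section $\theta_1=0$ and $\theta_2=1$.

### 3.1 The reduced iteration

The *data* are pairs $(a_l,\Gamma_l)$, $1\le l\le L$, with $a_l\in\mathbb R$ and $\Gamma_l\in\mathbb R^{2\times2}$. Here $H_j=\operatorname{diag}(a_l)-\theta_jI$. For $W\in\mathbb R^{L\times2}$, let $\Gamma W$ be obtained by multiplying row $l$ of $W$ on the right by $\Gamma_l$.

The reduced iteration acts on triples $(\kappa,U,W)$ by
$$Z=\frac{(\Gamma+\beta)W}{(1+\beta)\kappa},\qquad U^+=Z+(U-Z)C,\qquad W^+=U^+-\beta W,\qquad \kappa^+=1-\beta\kappa, \tag{2}$$
where $C\in\mathbb R^{2\times2}$ is determined by
$$H_ju_j^+\perp\operatorname{range}(U-Z),\qquad j=1,2. \tag{3}$$
A step is *regular* if $U-Z$ has rank two and $H_2$ is positive definite on its range. We start from $\kappa_0=1$ and $U_0=W_0$. In the first step only, we take $C=0$ instead of imposing (3).

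The step is homogeneous in $(U,W)$ and commutes with sign changes of rows. Given a diagonal sign matrix $J$, let $\Psi$ be one step, followed by multiplication by $J$ and normalization of $(U,W)$ in the Frobenius norm.

**Lemma 3.** *Let $\beta^2<r<\beta$. There are data, a sign matrix $J$, and $W_0$ such that:*

1. *$(a_l,\Gamma_l)=(-1,0)$ for $p$ indices. The other pairs do not depend on $p$ and have $a_l>5$. Every $\Gamma_l+\beta I$ is invertible.*
2. *All steps after the first are regular, and the orbit converges to a fixed point of $\Psi$.*
3. *At this fixed point $D\Psi$ has spectral radius less than one, and (2) multiplies $\|(U,W)\|_F$ by $r$.*

*Statements 2 and 3 persist for all nearby data, with a factor close to $r$.*

*Proof.* **Step 1: a fixed point with four rows.** Take two pairs of rows, labelled by $z=\pm r$, with all $a_l>5$. Let $J$ be $-1$ on the pair $z=-r$ and $+1$ on all other rows, including those added later. On each pair choose an invertible $\hat U_z\in\mathbb R^{2\times2}$, and put
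$$R_z=[H_1\hat U_ze_1,\;H_2\hat U_ze_2].$$
We shall arrange that
$$\hat U_+^TR_+=\hat U_-^TR_-. \tag{4}$$

For row $\ell_i$ of $\hat U_z$, choose a column $g_i$ with $\ell_ig_i=1$, and give that row the filter $z\,g_i\ell_i$. On the pair we then have $\Gamma=zP_z$, where $P_z$ is a projection of rank two on $\mathbb R^{2\times2}$. Since $r<\beta$, the map $\Gamma+\beta$ is invertible.

The variable $\kappa$ tends to $1/(1+\beta)$ and contributes the eigenvalue $-\beta$. At this value of $\kappa$ we use $(U,Z)$ as coordinates, with $Z^+=\Gamma U^++\beta(U^+-Z)$. On the pair $z$, write at step $k$
$$U=\sqrt{1+z}\,z^k\tilde U_z,\qquad Z=\sqrt{1+z}\,z^{k+1}\tilde Z_z .$$
Since $U-U^+=(U-Z)(I-C)$, for small $C$ the iteration reads
$$\tilde U_z^+=\tilde Z_z+(z^{-1}\tilde U_z-\tilde Z_z)C,\qquad \tilde Z_z^+=P_z\tilde U_z^++\frac\beta z(\tilde U_z^+-\tilde Z_z),$$
$$\sum_z z(1+z)\,(\tilde u_{z,i}-z\tilde u_{z,i}^+)^TH_j\tilde u_{z,j}^+=0,\qquad i,j=1,2.$$
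By (4), $\tilde U_z=\tilde Z_z=\hat U_z$ is a regular fixed point with $C=0$.

Define linear maps on $\mathbb R^{2\times2}$ by
$$(\mathcal A_z\varphi)_{ij}=(\hat U_ze_i)^TH_j\varphi e_j,\qquad \mathcal B_z\varphi=\varphi^TR_z.$$
With $\Xi_z=\hat U_z\,\delta C$, the linearization at the fixed point is
$$\delta\tilde U_z^+=\delta\tilde Z_z+\frac{1-z}{z}\Xi_z,\qquad \delta\tilde Z_z^+=P_z\,\delta\tilde U_z^++\frac{\beta(1-z)}{z^2}\Xi_z, \tag{5}$$
$$\sum_z z(1+z)\big[(1-z)\mathcal A_z\,\delta\tilde U_z^++\mathcal B_z(\delta\tilde U_z-z\,\delta\tilde U_z^+)\big]=0. \tag{6}$$
For every diagonal matrix $\Delta$ we have
$$\mathcal A_z(\Delta\hat U_z)=\mathcal B_z(\Delta\hat U_z)=\hat U_z^T\Delta R_z. \tag{7}$$

**Step 2: identical pairs.** First let both pairs have $(a_1,a_2)=(7,6)$, the same $\hat U$, and the same $g_i$. We drop the subscript $z$ from the common quantities. The coefficient of $\Xi$ in (6) is $2(1-r^2)\mathcal A$, which is invertible.

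For an eigenvalue $\zeta$, put $\varphi_z=\delta\tilde U_z^+=\zeta\,\delta\tilde U_z$. Eliminating $\delta\tilde Z_z$ gives
$$(\zeta-P)\varphi_z=c_z(\zeta)\,\Xi,\qquad \sum_z\mathcal L_z\varphi_z=0,$$
where
$$c_z(\zeta)=\frac{(1-z)(z\zeta+\beta)}{z^2},\qquad \mathcal L_z=z(1+z)\big[(1-z)\mathcal A+(\zeta^{-1}-z)\mathcal B\big].$$
The terms odd in $z$ cancel in the sum
$$\sum_zc_z\mathcal L_z=2(1-r^2)\big[(\zeta-\beta)\mathcal A+(1-\beta)\mathcal B\big].$$
Taking Schur complements, the characteristic polynomial of the 16-dimensional linearization is proportional to $\zeta^8\det(\zeta-P)\det\sum_zc_z\mathcal L_z$, and so to
$$\zeta^{10}(\zeta-1)^2\det\big[(\zeta-\beta)I+(1-\beta)\mathcal A^{-1}\mathcal B\big]. \tag{8}$$

If $\hat U=I$, then
$$(\mathcal A^{-1}\mathcal B\varphi)_{ij}=\frac{a_j-\theta_j}{a_i-\theta_j}\,\varphi_{ji}.$$
This map has eigenvalues $1,1,\pm\sqrt{35}/6$. The last factor of (8) therefore has roots $2\beta-1$ (twice) and $\beta\pm(1-\beta)\sqrt{35}/6$, all in $(-1,1)$.

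Fix $\hat U$ with no zero entry, so close to $I$ that these four roots remain in the open unit disk and $R$ and $\mathcal A+\mathcal B$ remain invertible. The double root $1$ corresponds to scaling the first row of both pairs, or the second row of both. Normalization removes the overall scaling, so one simple eigenvalue $1$ remains.

**Step 3: moving the last eigenvalue inside the disk.** We change only the pair $z=-r$, in two ways.

First, choose $n_i\ne0$ with $\ell_in_i=0$, and replace $g_i$ by $g_i+\gamma_in_i$ for small $\gamma_i$. The row scalings are still fixed, and the other eigenvalues remain in the open disk.

Second, let $G=I+\eta e_1e_2^T$ and set
$$\hat U_-=DG\hat U,\qquad R_-=D^{-1}G^{-T}R.$$
Here $D$ is positive diagonal. With $h_{ij}=(G^{-T}R)_{ij}/(G\hat U)_{ij}$, we take $D_{ii}^2=h_{i1}-h_{i2}$ and $a_i=h_{i1}/D_{ii}^2$. These choices make the formula for $R_-$ agree with its definition, and (4) holds. They are analytic in $\eta$ near $0$. Rescale the $g_i$ to retain $\ell_ig_i=1$.

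Let $1+\eta\zeta_1+O(\eta^2)$ be the perturbed simple eigenvalue. Its eigenvector, modulo overall scaling, has a representative that differs by $O(\eta)$ from
$$\delta\tilde U_z=\delta\tilde Z_z=e_1e_1^T\hat U_z.$$
One linearized step adds $\eta\Delta\hat U+O(\eta^2)$ to each of its four blocks, where $\Delta=\operatorname{diag}(\Delta_1,\Delta_2)$ and $\zeta_1=\Delta_1-\Delta_2$.

Write $\delta\tilde U_z^+=e_1e_1^T\hat U_z+\eta\varphi_z+O(\eta^2)$ and $\Xi_z=\eta\,\Xi+O(\eta^2)$. We use (7) and the identity
$$\hat U_-^Te_1e_1^TR_-=\hat U^T(e_1+\eta e_2)e_1^TR.$$
The terms of order $\eta$ in (5) and (6) then give
$$(I-P_z)\varphi_z+\Delta\hat U=c_z\Xi,\qquad \varphi_+-\varphi_-=\psi+\frac{r}{1-r^2}\Delta\hat U, \tag{9}$$
where $c_z=c_z(1)$ and $\psi=2(\mathcal A+\mathcal B)^{-1}(\hat U^Te_2e_1^TR)$. Both $c_\pm$ are nonzero, and $c_+-c_-=2(1-\beta)/r\neq0$.

The numbers $\omega_i=e_i^T\psi\,n_i$ do not depend on $\gamma_1,\gamma_2$. They are not both zero. Otherwise $\psi$ would be a diagonal matrix times $\hat U$, and (7) would force $e_2e_1^T$ to be diagonal.

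Multiplying row $i$ of (9) by $n_i$ gives $(c_+-c_-)\,e_i^T\Xi n_i=\omega_i$. Multiplying row $i$ of its first equation by $g_i$ for $z=r$, and by $g_i+\gamma_in_i$ for $z=-r$, gives
$$\Delta_i=c_+\,e_i^T\Xi g_i=c_-\,e_i^T\Xi(g_i+\gamma_in_i).$$
Hence
$$\zeta_1=\frac{c_+c_-}{(c_+-c_-)^2}\,(\gamma_1\omega_1-\gamma_2\omega_2).$$
Choose small $\gamma_i$ with $\zeta_1\ne0$, and then a small $\eta$ with $\eta\zeta_1<0$. The four-row fixed point now has spectral radius less than one.

**Step 4: reaching the fixed point.** Consider an additional row on which $U$ and $W$ vanish at the fixed point. It affects (3) only to second order. Since $C=0$ there, it adds to $D\Psi$ only the eigenvalue $0$ and the eigenvalues of $\Gamma_l/r$. We may therefore add any rows whose filters have spectral radius below $r$. In particular, we add the $p$ rows $(-1,0)$, with initial value zero.

Put $q=-\beta$, so that $(1+\beta)\kappa_k=1-q^{k+1}$. The sequence obtained from (2) by always taking $C=0$ satisfies
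$$U_{k+1}=Z_k=\frac{(\Gamma-q^{k+1})U_k}{1-q^{k+1}},\qquad U_0=W_0. \tag{10}$$
It satisfies (3) at step $k$ exactly when the matrix
$$F_k=\big[(U_ke_i-U_{k+1}e_i)^TH_jU_{k+1}e_j\big]_{i,j}$$
vanishes.

Fix a large $K$. Since $\beta^2<r<\beta$, no power of $q$ equals $\pm r$. We can thus choose $W_0$ on the four original rows so that
$$U_K=(1-q^{K+1}/z)^{-1/2}\sqrt{1+z}\,z^K\hat U_z$$
on the pair $z$. Then $F_K$ is a multiple of $\sum_zz(1-z^2)\hat U_z^TR_z=0$. As $K\to\infty$, the normalized state at step $K+1$, multiplied by $J^{K+1}$, tends to the fixed point. Choose $K$ so that it lies in the basin of the four-row iteration.

We now cancel $F_{K-1},\dots,F_1$, in that order, by adding rows. At stage $k$, write $-F_k$ as a sum of at most two nonzero matrices $u^Tw$, with row vectors $u\in\{(1,1),(1,-1)\}$ and $w$. For each term, choose $a>5$ so that $c=w\operatorname{diag}(a,a-1)^{-1}$ is not parallel to $u$. Add a row with this $a$ and with the filter $\Gamma_l$ defined by
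$$(u+c)\Gamma_l=q^{k+1}(u+c)+(1-q^{k+1})c,\qquad c\,\Gamma_l=q^{k+2}c.$$
Its eigenvalues $q^{k+1},q^{k+2}$ have modulus below $r$ and differ from $q,\dots,q^k$. By (10), its initial value can be chosen so that its values in $U_k,U_{k+1},U_{k+2}$ are $u+c,\ c,\ 0$. This row adds $u^Tw$ to $F_k$ and nothing to any later $F$.

At the end $F_1=\dots=F_K=0$. These steps are regular: the original rows give $U_k-Z_k$ rank two, and the rows with $a_l=-1$ are zero. Thus (10) is the true orbit up to step $K+1$. All added rows of $U_{K+1}$ and $Z_{K+1}$, and hence of $W_{K+1}$, vanish. From then on the orbit follows the four-row iteration. Replacing $W_0$ by $JW_0$ if necessary, we obtain statement 2.

For persistence, regard the data as additional constant coordinates. The implicit function theorem gives a manifold of fixed points, to which Lemma 2 applies. The finitely many preceding steps depend continuously on the data. ∎

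### 3.2 Prescribing the filter

For a single vector, the roots of the restart polynomial are the unwanted Ritz values, so eigenvalues below the wanted Ritz value are amplified. For a block, the corresponding restriction applies only to the determinant. The next lemma shows how much freedom this leaves.

**Lemma 4.** *Let $t_0=-1$, let $t_1,\dots,t_N>5$ be distinct, and let $\Pi_0,\dots,\Pi_N\in\mathbb R^{2\times2}$ be invertible. There is $m_0$ such that, for all $m\ge m_0$ and $\delta>0$, some real $2\times2$ matrix polynomial $\Pi$ of degree $m$ has the following properties:*

1. *$e_j^T\Pi(\theta_j)=e_j^T$ for $j=1,2$.*
2. *$\|\Pi(t_l)-\Pi_l\|<\delta$ for $0\le l\le N$.*
3. *$\det\Pi$ has $2m$ distinct real roots, all greater than $1$.*

*Proof.* We first match the determinants. Let
$$d(t)=\Big(\frac{2-t}{3}\Big)^{\nu}g(t),$$
where $g$ has degree at most $N$ and is determined by $d(t_l)=\det\Pi_l$. As $\nu\to\infty$, the value $g(-1)$ is fixed and nonzero, while $g(t_l)\to0$ for $l\ge1$. So $g$ tends to a nonzero multiple of $\prod_{l\ge1}(t-t_l)$. For large $\nu$, all roots of $d$ are therefore real and greater than $1$.

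Add the nodes $0$ and $1$, with target matrices $\operatorname{diag}(1,d(0))$ and $\operatorname{diag}(d(1),1)$. Consider finite products $V(t)$ of factors $I+M$ and $I+tM$ with $M$ nilpotent. Their values at the $N+3$ nodes form a subgroup of $SL_2(\mathbb R)^{N+3}$ generated by one-parameter subgroups.

Nilpotent matrices span $\mathfrak{sl}_2$, and $[\mathfrak{sl}_2,\mathfrak{sl}_2]=\mathfrak{sl}_2$. The Lie algebra of this subgroup thus contains the values of $f(t)M$ for every polynomial $f$ and every $M\in\mathfrak{sl}_2$. By Lagrange interpolation it is the whole Lie algebra. Since $SL_2(\mathbb R)$ is connected, the subgroup is the whole group. Hence some $\operatorname{diag}(d(t),1)V(t)$ takes all the target values.

Factor $d$, and move all constant matrices to the right by conjugation. This writes the polynomial as
$$(I-tM_1)\cdots(I-tM_{m_0})\,M_0,$$
where $M_0$ is invertible and the other $M_i$ have real eigenvalues in $[0,1)$. For $m>m_0$, insert factors with $M_i=0$. Using triangular forms, perturb $M_1,\dots,M_m$ slightly so that their $2m$ eigenvalues are distinct and lie in $(0,1)$. Property 1 is restored by right multiplication with a constant matrix close to $I$. ∎

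### 3.3 Analysis of the full iteration

*Proof of Theorem 1.* **The matrix.** Take the data of Lemma 3, perturbed so that the positive $a_l$ are distinct. Apply Lemma 4 with targets $(\Gamma_l+\beta I)/(1+\beta)$. By persistence, we may assume that
$$\Gamma_l=(1+\beta)\Pi(a_l)-\beta I$$
exactly, and that the contraction factor $r$ is still less than $\beta$. The resulting $m_0$ depends only on $\beta$.

Let $d_1,\dots,d_{2m}>1$ be the roots of $\det\Pi$. On $\mathbb R^n=\mathcal T\oplus\mathcal D\oplus\mathcal E$, set
$$A=\operatorname{diag}(0,1)\oplus\operatorname{diag}(d_l)\oplus\operatorname{diag}(a_l).$$
Let $v_1,v_2$ be the coordinate vectors of $\mathcal T$. Their eigenvalues are $\lambda_{p+1}=0$ and $\lambda_{p+2}=1$.

Let $\bar y_1^*,\bar y_2^*\in\mathcal D$ be the columns of a matrix whose row $l$ is a nonzero left null vector of $\Pi(d_l)$. With $\Pi=(\pi_{ij})$,
$$\sum_i\pi_{ij}(A)\bar y_i^*=0,\qquad \pi_{ij}(\theta_i)=\delta_{ij}. \tag{11}$$

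The $2m$ vectors $H_j^i\bar y_j^*$, $1\le i\le m$, form a basis of $\mathcal D$. To see this, note that a dependence gives a vector polynomial $f$ of degree at most $m$, with $f_j(\theta_j)=0$, such that $f(d_l)$ is annihilated by the $l$th null vector. Then $\Pi^{-1}f$ has no poles. It is bounded at infinity, since $\Pi$ has an invertible leading coefficient. So $f=\Pi c$ for a constant $c$, and $c_j=f_j(\theta_j)=0$.

**Coordinates.** Write the state of Algorithm 2.1 as
$$x_j=v_j+s\sigma u_j,\qquad y_j=\kappa_jv_j+s(\bar y_j+\sigma w_j). \tag{12}$$
Here $s,\sigma$ are small scalars, $u_j\in\mathbb R^n$, $w_j\in\mathcal E$, and $\|(U,W)\|_F=1$. The vector $\bar y_j\in\mathcal T\oplus\mathcal D$ is orthogonal to $v_j$ and close to $\bar y_j^*$.

Since $B=I$, the shifts do not affect the Krylov subspaces. For $s\sigma\ne0$, the search space is spanned by
$$x_j,\qquad k_{ji}=H_j^i(\bar y_j+\sigma w_j)\quad(1\le i\le m),\qquad \bar y_j+\sigma(w_j-\kappa_ju_j).$$
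The $\mathcal T\oplus\mathcal D$ components of the $x_j$ and $k_{ji}$ form a basis of $\mathcal T\oplus\mathcal D$. Use them to cancel these components of the last two vectors. The remainders lie in $\mathcal E$ and are divisible by $\sigma$. By (11), at $s=\sigma=0$ and $\bar y_j=\bar y_j^*$ the quotients are
$$\sum_i\pi_{ij}(A)w_i-\kappa_ju_j^{\mathcal E},$$
where $u_j^{\mathcal E}$ is the $\mathcal E$ component of $u_j$. For $\kappa_1=\kappa_2=\kappa$, these are the columns of $\kappa(Z-U)$ in (2).

Near a regular reduced state, the search space therefore has an analytic basis, with limit $\mathcal T\oplus\mathcal D\oplus\operatorname{range}(U-Z)$. Its two smallest Ritz values are $0$ and $1$, and both are simple. Lemma 1 gives $x_j^+=v_j+s\sigma u_j^+$ with $u_j^+$ analytic. By (1), in the limit $u_j^+$ lies in $\mathcal E$ and is given by (2) and (3).

Split $u_j^+=\alpha_jv_j+u_j'+u_j''$, where $u_j''\in\mathcal E$ and $u_j'\in\mathcal T\oplus\mathcal D$ is orthogonal to $v_j$. Let $\omega=\|(U^+,U''-\beta W)\|_F$. The momentum update preserves the form (12), with
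$$s^+=-\beta s,\qquad \sigma^+=-\frac\omega\beta\sigma,\qquad \kappa_j^+=1-\beta\kappa_j+s\sigma\alpha_j,\qquad \bar y_j^+=\bar y_j-\frac\sigma\beta u_j', \tag{13}$$
and with $(U,W)$ replaced by $(U^+,U''-\beta W)/\omega$.

Let $\Phi$ be this analytic map followed by $J$, extended by the identity on $\mathcal T\oplus\mathcal D$. As $J$ is orthogonal and commutes with $A$, the orbits of $\Phi$ with $s\sigma\ne0$ are runs of Algorithm 2.1, up to powers of $J$. We also include the diagonal entries of $A$ as constant coordinates.

**Attraction.** Set $s=\sigma=0$ and $\kappa_j=1/(1+\beta)$. By Lemma 3 and the implicit function theorem, $\Phi$ has a manifold of fixed points parametrized by $\bar y_1,\bar y_2$ and the diagonal entries of $A$.

By (13), the derivative of $\Phi$ at our fixed point is block triangular. Apart from the eigenvalues $1$ belonging to these parameters, its eigenvalues are $-\beta$, $-r/\beta$, zero, and those of $D\Psi$. All of these lie in the open unit disk. By Lemma 2, nearby orbits satisfy $x_j\to v_j$ linearly.

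**The initial block.** Let the columns of $X^{(0)}=Y^{(0)}$ be $\kappa_jv_j+s(\bar y_j+\sigma W_0e_j)$. For small $s$ they can be made orthonormal, with $\kappa_j=1+O(s^2)$ and $\bar y_j=\bar y_j^*+O(s)$.

The first search space has the analytic basis $y_j,k_{ji}$, with limit $\mathcal T\oplus\mathcal D$. The cancellation above shows that it contains vectors $v_j+s\sigma f_j$, with $f_j\in\mathcal E$ analytic and $f_j\to Z_0e_j$. Lemma 1 then gives $U_1\to Z_0$ as $s,\sigma\to0$. This is the first step of the reduced iteration.

By Lemma 3 and continuity, for small nonzero $s,\sigma$ the orbit enters the attracting neighborhood after finitely many steps. This remains true under small changes of $\kappa_j$, $\bar y_j$, $W_0$ and the diagonal entries of $A$. For fixed $s\sigma\ne0$, these variables describe all nearby initial blocks and diagonal matrices.

Finally, choose one such matrix with simple eigenvalues. Every nearby symmetric matrix is diagonalized by an orthogonal matrix close to $I$, and the algorithm is orthogonally invariant. This gives the required open set. ∎

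## 4 Misconvergence of the method without momentum

**Theorem 2.** *Let $\beta=0$, $m\ge1$, $b\ge2$, $p\ge1$ and $\varepsilon_0>0$. There are a symmetric $A$ and a diagonal $B$, of order $(m+2)b+p$, with*
$$I\preceq B\preceq(1+\varepsilon_0)I,\qquad \operatorname{rank}(B-I)=p,$$
*for which the following holds. From a nonempty open set of $B$-orthonormal initial blocks, Algorithm 2.1 converges linearly to eigenpairs for*
$$\lambda_1,\dots,\lambda_{b-2},\ \lambda_{b+p-1},\ \lambda_{b+p},$$
*where $\lambda_{b+p-2}<\lambda_{b+p-1}$. In particular, for $b=2$ the $p$ smallest eigenvalues are missed.*

We prove a criterion for attraction and then verify it in three stages.

### 4.1 Analysis of convergence

Let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_b)$, and let $A_E\succ\theta_bI$ have order $(m+1)b$. We use pencils of the form
$$A=\Theta\oplus A_E\oplus(1+\varepsilon)\lambda I_p,\qquad B=I\oplus I\oplus(1+\varepsilon)I_p. \tag{14}$$
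We call the last $p$ coordinates *hidden*. On them, $H_j$ acts as multiplication by $\mu_j-\theta_j$, where
$$\mu_j=\lambda+\varepsilon(\lambda-\theta_j).$$
Thus different columns see the hidden eigenvalue $\lambda$ at slightly different positions.

Write $x_j=v_j+s_jf_j$ with $\|f_j\|=1$. The vector $(A-\rho(x_j)B)x_j/s_j$ is analytic and equals $H_jf_j$ at $s_j=0$. Let $r_j$ be $H_jf_j$ with its first $b$ coordinates removed, and put
$$\mathcal K=\operatorname{span}\{H_j^ir_j:\ 0\le i<m,\ 1\le j\le b\}.$$
Call the step *regular* if $\dim\mathcal K=mb$ and $H_b$ is positive definite on $\mathcal K$.

Near a regular state, Lemma 1 makes the algorithm an analytic map
$$\Phi:(s_j,f_j)\mapsto\big(s_j\|f_j^+\|,\ f_j^+/\|f_j^+\|\big).$$
When all $s_j$ vanish, the first $b$ coordinates of $f_j^+$ are zero, and
$$r_j^+\in r_j+H_j\mathcal K,\qquad r_j^+\perp\mathcal K. \tag{15}$$

Suppose the hidden coordinates are zero and two successive steps are regular. Then $\mathcal K$ is the block Krylov subspace of $A_E$ generated by $\mathcal U=\operatorname{span}\{r_j\}$. By counting dimensions, $\mathcal U^+$ is the orthogonal complement of $\mathcal K$ in $\mathbb R^{(m+1)b}$. Symmetry of $A_E$ gives $\mathcal U\perp\mathcal K^+$, so $\mathcal U^{++}=\mathcal U$. Two steps therefore act on $r_j$ by a linear map $L_j(\mathcal U):\mathcal U\to\mathcal U$.

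**Lemma 5.** *In this situation, suppose that:*

1. *Each $r_j$ is an eigenvector of $L_j(\mathcal U)$ for a simple eigenvalue in $(0,1)$ that exceeds the moduli of the other eigenvalues.*
2. *The derivative of $\Phi^2$ in the hidden coordinates has spectral radius less than one.*

*Then $x_j^{(k)}\to v_j$ linearly from a nonempty open set of $B$-orthonormal blocks.*

*Proof.* The dominant eigenvectors vary analytically with $\mathcal U$. They give a manifold of fixed points of $\Phi^2$, parametrized by $\mathcal U$. The hidden coordinates affect the other coordinates only to second order.

The remaining eigenvalues of the derivative are the dominant eigenvalues of the $L_j$ (for the $s_j$), the ratios of their other eigenvalues to the dominant ones, zeros, and the eigenvalues in condition 2. Lemma 2 therefore applies.

For $s_j>0$, the variables $(s_j,f_j)$ are polar coordinates for $x_j-v_j$. So the basin contains an open set of blocks that is mapped into itself by two steps. This set contains Ritz blocks, which are $B$-orthonormal. ∎

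### 4.2 Construction of the pencil

We now prove Theorem 2 by verifying the conditions of Lemma 5.

#### 4.2.1 Block size two and $m=1$

For $m=1$, let
$$A_E=\begin{pmatrix}P&C^T\\ C&Q\end{pmatrix}$$
with $b\times b$ blocks and $C$ invertible, and let $\mathcal U$ be the first coordinate block. Write $r_j=((P-\theta_j)\phi_j,\,0)$. Then (15) gives $r_j^+=(0,-C\phi_j)$. Two steps send $\phi_j$ to $\Omega(\theta_j)^{-1}\phi_j$, where
$$\Omega(\theta)=C^{-1}(Q-\theta)C^{-T}(P-\theta).$$
Let $F$ have columns $\phi_j$, let $G$ have columns $(Q-\theta_j)^{-1}C\phi_j$, and put $M=\operatorname{diag}(\mu_j)$. If each $\phi_j$ is an eigenvector of $\Omega(\theta_j)$, both steps are regular when $F$ and $G$ are invertible.

Write a small hidden coordinate of $r_j$ as $\xi(P-\theta_j)\phi_j$, for a row vector $\xi$. This row vector is unchanged by column scaling. To first order, the hidden coordinate of $r_j^+$ is $\xi(P-\mu_j)\phi_j$. Expressed relative to the vectors $-C\phi_j$, the new row is therefore
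$$\xi^+=-\xi(P-FMF^{-1})C^{-1}.$$
After two steps, $\xi$ has been multiplied by
$$N=(P-FMF^{-1})\,C^{-1}(Q-GMG^{-1})\,C^{-T}. \tag{16}$$

Now take $b=2$, $\lambda=-2$, $\theta_1=0$, $\theta_2=2+\eta$, and
$$P=\begin{pmatrix}6&2\\2&10\end{pmatrix},\qquad Q=\begin{pmatrix}6&0\\0&3\end{pmatrix},\qquad C=\begin{pmatrix}2&0\\1&1\end{pmatrix}.$$
Then
$$\Omega(\theta)=\frac14\begin{pmatrix}(6-\theta)(4-\theta)&-(6-\theta)(8-\theta)\\ \theta(2-\theta)&5\theta^2-66\theta+168\end{pmatrix},$$
so
$$\Omega(0)=\begin{pmatrix}6&-12\\0&42\end{pmatrix},\qquad \Omega(2)=\begin{pmatrix}2&-6\\0&14\end{pmatrix}.$$
We have $P\succ2I$ and $Q\succ2I$, and the eigenvalues of $\Omega(2)$ exceed $1$. A Schur complement shows that $A_E\succ\theta_2I$ for small $\eta>0$.

The eigenvectors for the smaller eigenvalues of $\Omega(\theta_j)$ are $\phi_1=e_1$ and $\phi_2=e_1+\delta e_2$, with $\delta=\eta/24+O(\eta^2)$. So $F$ is invertible. The columns of $G$ tend to $(1/3,1/3)^T$ and $(1/2,1)^T$, so $G^{-1}$ stays bounded. Condition 1 holds.

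Choose $\varepsilon=23\delta$. We have
$$FMF^{-1}=-2(1+\varepsilon)I-\varepsilon\begin{pmatrix}0&\theta_2/\delta\\0&\theta_2\end{pmatrix},\qquad GMG^{-1}\to-2I.$$
Hence, as $\eta\downarrow0$,
$$N\to\begin{pmatrix}8&48\\2&12\end{pmatrix}\begin{pmatrix}2&-2\\-2&7\end{pmatrix}=\begin{pmatrix}-80&320\\-20&80\end{pmatrix}.$$
The limit has trace and determinant zero. For small $\eta>0$, condition 2 holds and $0<\varepsilon\le\varepsilon_0$. We fix such an $\eta$.

#### 4.2.2 Larger blocks

We add one column at a time, keeping $m=1$ and $\varepsilon$ fixed. Give the new column the eigenvalue $\theta_0=-L$, with $L$ large, so that $\mu_0=\lambda+\varepsilon(\lambda+L)$. Extend $P$, $Q$ and $C$ by the diagonal entries $\mu_0$, $\mu_0$ and $\sqrt L$.

The new eigenvalues $\mu_0\pm\sqrt L$ of $A_E$ tend to $+\infty$. The matrix $\Omega(\theta)$ gains the diagonal entry $(\mu_0-\theta)^2/L$. At each old $\theta_j$ this entry tends to infinity, so the old dominant eigenvectors remain dominant.

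At $\theta_0$ the new entry grows like $L$, whereas the eigenvalues of the old block grow like $L^2$. Thus $\phi_0$ is the new coordinate vector, and condition 1 holds. The matrices $F$ and $G$ remain invertible and are block diagonal. By (16), $N$ gains a zero diagonal entry, so condition 2 holds as well.

#### 4.2.3 Larger Krylov subspaces

Let $m\ge2$, and let $A_1$ be the matrix $A_E$ just constructed. With a new large parameter $L$, set
$$A_E=A_1\oplus LD,\qquad D=\operatorname{diag}(1,\dots,m-1)\otimes I_b.$$
Write the residual block as $(R_1;\,L^{-1/2}R_2)$, where $R_1$ includes the hidden rows. Suppose the $m-1$ square blocks $R_{2,\nu}$ of $R_2$ are invertible.

For $1\le i<m$,
$$L^{-i}H_j^ir_j=\big(L^{-i}H_j^iR_1e_j;\ \ L^{-1/2}(D-\theta_j/L)^iR_2e_j\big).$$
By the Vandermonde determinant, the vectors $D^iR_2e_j$ form a basis. Therefore $\mathcal K$ has a basis matrix
$$\begin{pmatrix}R_1+O(1/L)&O(1/L)\\0&L^{-1/2}I\end{pmatrix},$$
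whose remainder terms are analytic in $(1/L,R_1,R_2)$.

In this basis the linear system for (15) has limiting matrix $\operatorname{diag}(R_1^TH_jR_1,D)$ and limiting right-hand side $(R_1^TR_1e_j;\,0)$. It follows that $R_1^+$, together with its derivatives, tends to its value for $m=1$. Orthogonality to the last columns of the basis shows that $R_2^+$ also extends analytically to $L=\infty$.

When the hidden rows vanish, the relations $R^TA_E^iR^+=0$ become, in the limit,
$$\sum_{\nu=1}^{m-1}\nu^iR_{2,\nu}^TR_{2,\nu}^+=-\delta_{i1}\,R_1^TA_1R_1^+,\qquad 1\le i<m.$$
By Cramer's rule, each $R_{2,\nu}^TR_{2,\nu}^+$ is a nonzero multiple of $R_1^TA_1R_1^+$. On our two-cycle this matrix is invertible, because $C$ is. The same argument thus applies to the second step.

Take for $\mathcal U$ the range of $(I;\,0;\,L^{-1/2}I;\dots;L^{-1/2}I)$. For large $L$ both steps are regular, so $\mathcal U^{++}=\mathcal U$ exactly. The maps $L_j(\mathcal U)$, their dominant eigenvectors, and the hidden derivative all converge to those for $m=1$. Both conditions of Lemma 5 hold for large $L$.

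The eigenvalues of (14), in increasing order, are the $b-2$ added values, then $-2$ with multiplicity $p$, then $0$ and $2+\eta$, and finally those of $A_E$. This proves Theorem 2. ∎

### 4.3 Preconditioning and random initial blocks

With a fixed preconditioner $T=(EE^T)^{-1}$, the method for a pencil $(A',B')$ is Algorithm 2.1 applied to $(E^{-1}A'E^{-T},E^{-1}B'E^{-T})$ and the block $E^TX^{(0)}$ [7, 12]. For $m=1$ and $\beta=0$, this is block preconditioned steepest descent.

**Corollary 1.** *Let $\beta=0$, $m\ge1$, $b\ge2$, $p\ge1$ and $0<\varepsilon_0<1$. For each of the following statements, there are positive definite $A',B',T$ with $\|I-TA'\|_{A'}\le\varepsilon_0$ for which it holds.*

1. *$B'=I$, and the preconditioned method has the limits listed in Theorem 2 on a nonempty open set of initial blocks.*
2. *The preconditioned method has those limits with probability at least $1-\varepsilon_0$ when $X^{(0)}$ is obtained from a standard Gaussian block by Gram–Schmidt in the $B'$ inner product.*

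*Proof.* Take the pencil (14), choose $c>\lambda_n$, and put $(\tilde A,\tilde B)=(B,cB-A)$. Its Rayleigh quotient is $\tilde\rho=1/(c-\rho)$, which is increasing in $\rho$, and
$$\tilde A-\tilde\rho\tilde B=\tilde\rho\,(A-\rho B).$$
The two pencils therefore produce the same iterates up to column scaling. Ritz blocks are orthogonal in both inner products, so the open basin contains a $\tilde B$-orthonormal block $\tilde X$.

For invertible $E$, set $(A',B')=(E\tilde AE^T,E\tilde BE^T)$. Then $TA'$ is self-adjoint in the $A'$ inner product and similar to $B$, so $\|I-TA'\|_{A'}=\varepsilon$. The choice $E=\tilde B^{-1/2}$ proves statement 1.

For statement 2, complete $\tilde X$ to a $\tilde B$-orthonormal basis $V$, and take $E^T=V\operatorname{diag}(t,t^2,\dots,t^n)$. The leading principal minors of a Gaussian block are almost surely nonzero. Hence, as $t\to0$, the block $E^TX^{(0)}$ tends almost surely to $\tilde X$ up to column signs. The probability that it lies in the basin tends to one. ∎

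## 5 Conclusion

We showed that convergence of Algorithm 2.1 to some eigenvalues cannot, in general, be strengthened to almost sure convergence to the smallest ones. With block size two and large $m$, the momentum block can preserve a filter that damps the wanted eigenvectors, even for $B=I$. Without momentum, nearly parallel corrections can magnify an arbitrarily small departure of $B$ from $I$, for every $m\ge1$ and $b\ge2$.

These are existence results in exact arithmetic. The basins we construct may be very small, and we have not estimated $m_0(\beta)$. We make no claim about the Depth-1 and Nesterov-like methods of [4], or about the heavy-ball-like method with small $m$. We also do not settle the case $\beta=0$, $B=I$. There the matrix (16) has all eigenvalues greater than one when $\lambda<\theta_b$, so the construction of Section 4 does not apply.
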